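\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dv}{div}

\title{Boundary observation for clamped plates\\ across changes of topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Murea and Tiba computed the directional derivative of a penalized boundary cost for clamped plates, assuming that the level function has no critical point on its zero level. This excludes every change of topology. We allow such points. If they are nondegenerate, the cost is a $C^1$ functional plus explicit multiples of the square roots of the critical values. This gives a two-term expansion in every direction and an exact criterion for differentiability. A fractional expansion holds at arbitrary isolated analytic singularities. Finally, the unpenalized quadratic cost is differentiable, for all smooth loads, across the merging of two holes if and only if the corners that form have opening less than $2\arccos(1/4)$.

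\medskip\noindent
\textbf{MSC 2020:} 49Q10; 49Q12; 35J40
\end{abstract}

\section{Introduction}

Sensitivity analysis in optimal design has two classical tools. Boundary variations, which go back to Hadamard, preserve the topology \cite{SZ}. Topological asymptotics insert a small defect of prescribed shape; see \cite{AN} for plates. Functional variations $g+\lambda r$ of a level function $g$ are meant to produce both effects. Murea and Tiba combined them with Hamiltonian parametrizations and with a penalization of the boundary conditions, for second order equations in \cite{MT19,MT20} and for clamped plates in \cite{MT}.

The main theorem of \cite{MT}, Theorem 3.7, gives the directional derivative of the penalized cost when $\nabla g\ne0$ on $\{g=0\}$. The later paper \cite{MT25} keeps this hypothesis. It fails whenever a hole opens, closes, splits or meets another one. Thus the changes of topology seen in the computations take place at points where the theorem does not apply.

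Such points have been studied for functionals without a state equation. Laurain \cite{La} analyzes singular perturbations of level functions, for which the G\^ateaux derivative may vanish or fail to exist. Hoveijn \cite{Ho} treats the enclosed volume. The closest work is that of Peccati and Stecconi \cite{PS}. They prove that the measure of the zero level is a $C^1$ functional on the regular $C^2$ functions, and they estimate its derivative near a Morse level. In particular, the square root order for the plain length is known. Gangl and Gfrerer \cite{GG} include a state equation, but after discretization.

Here we carry the theorem of \cite{MT} through the changes of topology. The integrand depends on the normal and on second derivatives of a state of limited regularity. The main result is Theorem \ref{main}. It identifies the whole nondifferentiable part of the cost, in a full neighborhood of a level function with nondegenerate singular points. It covers every change of topology on a generic search line, and its integrability assumption on the data is sharp. When there are no singular points, we obtain continuous Fr\'echet differentiability for $L^2$ data, in place of directional differentiability for $H^1$ data.

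We also examine the cost before penalization, where the state itself feels the singular geometry. Here the answer depends on the critical angle $2\arccos(1/4)\approx151.04^\circ$ (Theorem \ref{angle}). To our knowledge, this threshold is new.

Section 2 fixes the setting. Section 3 contains the main theorem and its consequences. Degenerate singular points are discussed in Section 4, and the unpenalized cost in Section 5.

\section{Preliminaries and statement of the problem}

Let $D\subset\mathbb R^2$ be a bounded domain of class $C^4$, and let
$\mathcal F^k=\{g\in C^k(\overline D):g>0\text{ on }\partial D\}$. For $g\in\mathcal F^2$ we put
\[
\Omega_g=\{g<0\},\qquad \Gamma_g=\{g=0\},\qquad Z_g=\{g=0,\ \nabla g=0\}.
\]
The points of $Z_g$ are called singular. Integrals over $\Gamma_g$ are taken over $\Gamma_g\setminus Z_g$, with all components included. We write $e^\perp=(-e_2,e_1)$, $e_\theta=(\cos\theta,\sin\theta)$ and $s_\pm=\max(\pm s,0)$. The disc of center $a$ and radius $\delta$ is $U_\delta(a)$, and $U_\delta=U_\delta(0)$. Where $\nabla g\neq0$,
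\[
n=\frac{\nabla g}{|\nabla g|},\qquad
\kappa=\dv n=\frac{n^\perp\cdot\nabla^2g\,n^\perp}{|\nabla g|}.
\]
The set $\Gamma_g\setminus Z_g$ consists of trajectories of the Hamiltonian system $z'=\nabla g(z)^\perp$. Their time element is $dt=d\sigma/|\nabla g|$, where $d\sigma$ is arc length.

The design problem of \cite{MT} is to minimize
\begin{equation}\label{orig}
\int_{\partial\Omega}j(x,\Delta y_\Omega)\,d\sigma,
\qquad \Delta^2y_\Omega=f,\quad y_\Omega\in H^2_0(\Omega),
\end{equation}
over $\Omega=\Omega_g$. It is replaced there by a control problem in $D$, with state
\begin{equation}\label{state}
\Delta^2y=f+g_+^2u,\qquad y\in H_0^2(D),
\end{equation}
and, for a fixed $\epsilon>0$, with the penalized cost
\begin{equation}\label{cost}
J(g,u)=\int_{\Gamma_g}F(x,n)\,d\sigma,\qquad
F(x,e)=b(x)+\frac1\epsilon(\nabla y(x)\cdot e)^2,
\end{equation}
where $b=j(x,\Delta y)+y^2/\epsilon$.

For $2\le p<\infty$, the solution operator of \eqref{state} is bounded from $L^p(D)$ to $W^{4,p}(D)$, see \cite{ADN}. The map $(g,u)\mapsto g_+^2u$ is $C^1$ from $C(\overline D)\times L^p$ to $L^p$. Hence, for $f\in L^p$, the state $y\in W^{4,p}$ is a $C^1$ function of $(g,u)$. Its derivative $q$ in the direction $(r,v)$ solves
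\[
\Delta^2q=g_+^2v+2g_+ur,\qquad q\in H^2_0(D).
\]
The result to be improved is the following.

\begin{theorem}[{\cite[Theorem 3.7]{MT}}]\label{old}
Let $j\in C^1(\mathbb R^3)$, $f,u\in H^1(D)$ and $Z_g=\emptyset$. Assume that $g$ and $r$ vanish at a chosen initial point on each boundary component. Then $J$ has a directional derivative at $(g,u)$ in the direction $(r,v)$. It is expressed through $q$, the linearized Hamiltonian system and the derivatives of the periods.
\end{theorem}

Periods are no longer available when $Z_g\ne\emptyset$. We use instead, for $|e|=1$,
\begin{align*}
A(x,e)&=b+\frac1\epsilon\left[2(\nabla y\cdot e^\perp)^2-(\nabla y\cdot e)^2\right],\\
B(x,e)&=\nabla b\cdot e+\frac2\epsilon\left[(\nabla y\cdot e)\Delta y
+(\nabla y\cdot e^\perp)\,e\cdot\nabla^2y\,e^\perp\right].
\end{align*}
With $e=e_\theta$, direct computation gives
\begin{equation}\label{AB}
A=F+F_{\theta\theta},\qquad B=\dv_x(Fe+F_\theta e^\perp).
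\end{equation}
Note that $A$ is even in $e$ and $B$ is odd. When arguments are omitted, $e=n$. With $\partial_2j$ the derivative of $j$ in its last variable, we also set
\[
Q(g,u)(r,v)=\int_{\Gamma_g}\Big[\partial_2j(x,\Delta y)\Delta q
+\frac2\epsilon\big(yq+\partial_ny\,\partial_nq\big)\Big]d\sigma .
\]

\section{The penalized cost and its expansion}

We begin with regular level functions. The geometric term below is the classical first variation of an anisotropic length, see e.g.\ \cite{Do}. What needs proof is its validity with this little regularity.

\begin{proposition}\label{reg}
Let $f\in L^2(D)$ and $j\in C^1(\mathbb R^3)$. Then $J$ is of class $C^1$ on the open subset $\{Z_g=\emptyset\}$ of $\mathcal F^2\times L^2(D)$, and
\begin{equation}\label{der}
J'(g,u)(r,v)=Q(g,u)(r,v)-\int_{\Gamma_g}(\kappa A+B)\,r\,dt .
\end{equation}
The same holds for the contribution of each component of $\Gamma_g$.
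\end{proposition}

\begin{proof}
By a partition of unity and rotations, it suffices to study $\int_{\Gamma_g}\chi F\,d\sigma$. Here $\chi$ is smooth and supported in an open rectangle $P=I\times I'\Subset D$, with $\partial_2g>0$ on $\overline P$, and $\Gamma_g\cap P$ is a graph $x_2=\phi(x_1)$ with $\phi(\overline I)\subset I'$. The map $(g,\phi)\mapsto g(\cdot,\phi)$ is $C^1$ from $C^2\times C^1$ to $C^1$. By the implicit function theorem, $\phi\in C^1(\overline I)$ is a $C^1$ function of $g$, with derivative $\psi=-(r/\partial_2g)(\cdot,\phi)$.

For $h\in H^1(P)$, integration on vertical segments gives
\[
\|h(\cdot,\phi)\|_{L^2(I)}\le C\|h\|_{H^1},\qquad
\|h(\cdot,\phi)-h(\cdot,\tilde\phi)\|_{L^2(I)}\le\|\phi-\tilde\phi\|_\infty^{1/2}\|h\|_{H^1}.
\]
Applied to $h=w$ and $h=\partial_2w$, this shows that $(w,\phi)\mapsto w(\cdot,\phi)$ is $C^1$ from $H^2(P)\times C(\overline I)$ to $L^2(I)$. It is also continuous into $C(\overline I)$, because $H^2(P)\subset C(\overline P)$.

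Let $Y=(\phi,\phi',y,\nabla y,\Delta y)$, the last three entries being taken on the graph. As a function of $(g,u)$, the vector $Y$ is therefore $C^1$ into $L^2(I)$ and continuous into $C(\overline I)$. Our integral has the form $\int_IG(x_1,Y)dx_1$ with $G\in C^1$, and its increment is
\[
\int_I\Big(\int_0^1G_Y\big(x_1,Y+s(\tilde Y-Y)\big)ds\Big)\cdot(\tilde Y-Y)\,dx_1 .
\]
The inner integral tends uniformly to $G_Y(x_1,Y)$ as the increment of $(g,u)$ tends to zero. This proves the $C^1$ property and the chain rule.

The variation of $y$ produces $Q$. For the variation of $\phi$ we may assume $y$ smooth, by density in $H^4$. Put $\Phi(x,\zeta)=\chi(x)|\zeta|F(x,\zeta/|\zeta|)$. The integral is $\int_I\Phi\,dx_1$, evaluated at $x=(x_1,\phi)$ and $\zeta=(-\phi',1)$. Integration by parts and Euler's identity $\Phi_{x_2}=\zeta\cdot\Phi_{\zeta x_2}$ give
\[
\int_I(\Phi_{x_2}\psi-\Phi_{\zeta_1}\psi')\,dx_1
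=\int_I(\dv_x\Phi_\zeta-\phi''\Phi_{\zeta_1\zeta_1})\,\psi\,dx_1 .
\]
We have $\Phi_\zeta=\chi(Fn+F_\theta n^\perp)$ and $\Phi_{\zeta\zeta}=\chi A\,n^\perp\otimes n^\perp/|\zeta|$. Also $\kappa=-\phi''/|\zeta|^3$ and $\psi\,dx_1=-r\,dt$. The terms with $\nabla\chi$ cancel in the sum over the partition, and \eqref{AB} yields \eqref{der}.
\end{proof}

Proposition \ref{reg} contains Theorem \ref{old}, since both compute the same limit. For the rest of this section we assume
\begin{equation}\label{hyp}
\begin{gathered}
j\in C^2(\mathbb R^3),\qquad f,\bar u\in L^p(D),\quad 2<p<\infty,\\
\bar g\in\mathcal F^4,\qquad \det\nabla^2\bar g\ne0\ \text{ on }Z_{\bar g}.
\end{gathered}
\end{equation}
Then $Z_{\bar g}$ is finite. Let $\mathcal U$ be a small ball around $(\bar g,\bar u)$ in $C^4(\overline D)\times L^p(D)$. Each point of $Z_{\bar g}$ continues on $\mathcal U$ to a critical point $a_i=a_i(g)$. The functions
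\[
a_i,\qquad H_i=\nabla^2g(a_i),\qquad \nu_i=g(a_i)
\]
are $C^1$ in $g$, with $\nu_i'(g)r=r(a_i)$. Moreover, $Z_g=\{a_i:\nu_i=0\}$. When $\nu_i$ changes sign, a closed curve appears or disappears if $\det H_i>0$, and two arcs reconnect if $\det H_i<0$. Define
\begin{gather}
c_i^\pm(g,u)=\sgn(\det H_i)\int_0^{2\pi}A(a_i,e_\theta)\,
\big(\mp2\,e_\theta\cdot H_i^{-1}e_\theta\big)_+^{1/2}\,d\theta,\label{c}\\
T_i(g,u)=c_i^+\sqrt{(\nu_i)_+}+c_i^-\sqrt{(\nu_i)_-}.\label{T}
\end{gather}

\begin{proposition}\label{ren}
The coefficients $c_i^\pm$ are $C^1$ on $\mathcal U$. The linear form
\[
E(g,u)r=\int_{\Gamma_g}(\kappa A+B)\,r\,dt+\sum_i\frac{T_i}{2\nu_i}\,r(a_i),
\]
defined when all $\nu_i\neq0$, extends to a norm continuous map $E:\mathcal U\to C^2(\overline D)^*$. At $(\bar g,\bar u)$ its value is
\begin{equation}\label{pv}
\mathrm{p.v.}\!\int_{\Gamma_{\bar g}}(\kappa A+B)\,r\,dt
:=\lim_{\delta\to0}\int_{\Gamma_{\bar g}\setminus\bigcup_iU_\delta(a_i)}(\kappa A+B)\,r\,dt .
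\end{equation}
\end{proposition}

\begin{proof}
The contributions of different points add up, so we treat one point and drop the index. Put $\gamma=1-2/p$. Since $W^{4,p}\subset C^{3,\gamma}$, the functions $A$ and $B$ are bounded in $C^{1,\gamma}$ and $C^{0,\gamma}$, uniformly on $\mathcal U$.

\emph{Step 1: the coefficients.} The integrand in \eqref{c} is the restriction to the unit circle of
\[
\varphi(\zeta)=A(a,\zeta/|\zeta|)\,|\zeta|^{-3}(\mp2\zeta\cdot H^{-1}\zeta)_+^{1/2},
\]
which is homogeneous of degree $-2$. Hence $\int\varphi(e_\theta)d\theta=|\det L|\int\varphi(Le_\theta)d\theta$ for every invertible matrix $L$. Choose $L$, depending smoothly on $H$, so that $L^TH^{-1}L$ is constant on $\mathcal U$. The square root then no longer depends on $g$. Since $b(a)$ and $\nabla y(a)$ are $C^1$ functions of $(g,u)$, so are $c^\pm$.

\emph{Step 2: a Morse chart.} Taylor's formula gives $g(a+x)=\nu+\frac12x\cdot G(x)x$, with $G$ symmetric, of class $C^2$, and $G(0)=H$. The matrix $S=(H^{-1}G)^{1/2}$, defined by the binomial series, satisfies $S^THS=G$. Let $\Psi$ be the inverse of $a+x\mapsto S(x)x$. It is a $C^2$ diffeomorphism, defined on a fixed disc and depending continuously on $g$. We have
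\[
g(\Psi(\xi))=\nu+\tfrac12\xi\cdot H\xi,\qquad
\Psi(\xi)=a+M(\xi)\xi,\qquad \nabla g(\Psi(\xi))=N(\xi)\xi ,
\]
where $M=S(\Psi-a)^{-1}$ and $N=\int_0^1\nabla^2g(a+s(\Psi-a))\,ds\;M$. These matrices are bounded in $C^2$, with $M(0)=\mathrm{Id}$ and $N(0)=H$.

Let $\Sigma=\{\xi\ne0:\nu+\frac12\xi\cdot H\xi=0\}$. The normal, curvature and time element of the quadratic model are
\[
\tilde n=\frac{H\xi}{|H\xi|},\qquad
\tilde\kappa=\det H\,\frac{\xi\cdot H\xi}{|H\xi|^3},\qquad
d\tilde t=\frac{d\sigma}{|H\xi|},
\]
and $dt=\det\Psi'\,d\tilde t$. The conic $\Sigma$ has length $O(\delta)$ in $U_\delta$. Summing over dyadic annuli we get, uniformly in $\nu$,
\begin{equation}\label{dyad}
\int_{\Sigma\cap U_\delta}|\xi|^\gamma\,d\tilde t\le C\delta^\gamma .
\end{equation}

\emph{Step 3: the model integral.} For $\xi\ne0$ put
\[
K(\xi)=[(\kappa A+B)r](\Psi(\xi))\,\det\Psi'(\xi),\qquad
K_0(\xi)=r(a)\,\tilde\kappa(\xi)A(a,\tilde n(\xi)).
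\]
Let $\nu\neq0$. The map $\tilde n$ is a bijection from $\Sigma$ onto the set of unit vectors $e$ with $-\nu\,e\cdot H^{-1}e>0$. At the point where $\tilde n=e_\theta$,
\[
\frac1{|H\xi|}=\frac{(-2\nu\,e_\theta\cdot H^{-1}e_\theta)^{1/2}}{2|\nu|},\qquad
|\tilde\kappa|\,d\sigma=d\theta,\qquad \sgn\tilde\kappa=-\sgn(\nu\det H).
\]
Therefore
\begin{equation}\label{model}
\int_\Sigma K_0\,d\tilde t=-\frac{T}{2\nu}\,r(a).
\end{equation}

\emph{Step 4: cancellation.} The bound $K-K_0=O(1)$ would leave a logarithmic divergence at a saddle. Parity removes it. Let $|e|=1$, let $s\neq0$ have either sign, and set $x=\Psi(se)$, $m=N(se)e$, $\hat m=m/|m|$. Then $\nabla g(x)=sm$ and $n=\sgn(s)\hat m$. As $A$ is even and $B$ is odd,
\[
|s|K(se)=\Big[\frac{\hat m^\perp\cdot\nabla^2g(x)\,\hat m^\perp}{|m|}A(x,\hat m)
+sB(x,\hat m)\Big]\,r(x)\det\Psi'(se).
\]
Each of $m$, $\nabla^2g(x)$, $A(x,\hat m)$, $sB(x,\hat m)$, $r(x)$ and $\Psi'(se)$ is an affine function of $s$ up to a uniform error $O(|s|^{1+\gamma})$. For the last one, use $\Psi'(se)w=M(se)w+s(M'(se)w)e$. Hence
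\[
|s|K(se)=K_0(e)+s\,k_1(e)+O\big(|s|^{1+\gamma}\|r\|_{C^2}\big)
\]
for some $k_1(e)$. Averaging over $\pm s$, we find that $K^{\rm ev}(\xi)=\frac12(K(\xi)+K(-\xi))$ satisfies
\begin{equation}\label{even}
|K^{\rm ev}(\xi)-K_0(\xi)|\le C|\xi|^\gamma\|r\|_{C^2}.
\end{equation}

\emph{Step 5: conclusion.} Let $\eta$ be a smooth radial cutoff supported in $U_\delta$, with $0\le\eta\le1$ and $\eta=1$ near $0$. By \eqref{model} and the symmetry $\Sigma=-\Sigma$,
\begin{multline*}
Er=\int_{\Gamma_g}(1-\eta\circ\Psi^{-1})(\kappa A+B)\,r\,dt\\
-\int_\Sigma(1-\eta)K_0\,d\tilde t+\int_\Sigma\eta\,(K^{\rm ev}-K_0)\,d\tilde t .
\end{multline*}
The right side also makes sense for $\nu=0$, and it does not depend on $\eta$. It defines the extension.

For fixed $\eta$, the first two terms are norm continuous in $(g,u)$. Indeed, they involve only regular arcs, which are graphs depending continuously on $g$ in $C^1$, and the tails of $\Sigma$ are controlled by $|K_0|\le C|\nu||\xi|^{-3}|r(a)|$. The third term has norm $O(\delta^\gamma)$, by \eqref{dyad} and \eqref{even}. So $E$ is a uniform limit of continuous maps.

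If $\nu=0$, then $\Sigma$ is empty or consists of four rays, on which $K_0=0$ and $K$ is bounded. The last identity also holds when $\eta$ is the indicator function of $U_\delta$. This gives \eqref{pv} with $\Psi(U_\delta)$ in place of $U_\delta(a)$. In the chart, these two sets differ only where $|\xi|=\delta+O(\delta^2)$, which changes the integral by $O(\delta)$.
\end{proof}

\begin{theorem}\label{main}
Under \eqref{hyp}, there is a functional $R\in C^1(\mathcal U)$ such that
\begin{equation}\label{normal}
J=R+\sum_i\Big(c_i^+\sqrt{(\nu_i)_+}+c_i^-\sqrt{(\nu_i)_-}\Big)\qquad\text{on }\mathcal U,
\end{equation}
with the $C^1$ coefficients \eqref{c}. Its derivative at $(\bar g,\bar u)$ is
\[
\mathcal L(r,v)=Q(\bar g,\bar u)(r,v)-\mathrm{p.v.}\!\int_{\Gamma_{\bar g}}(\kappa A+B)\,r\,dt .
\]
Evaluate $a_i,H_i,c_i^\pm$ at $(\bar g,\bar u)$ and put $\tau_i(s)=c_i^+\sqrt{s_+}+c_i^-\sqrt{s_-}$. Then, for every $(r,v)\in C^4(\overline D)\times L^p(D)$, as $\lambda\downarrow0$,
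\begin{multline}\label{exp}
J(\bar g+\lambda r,\bar u+\lambda v)=J(\bar g,\bar u)+\sqrt\lambda\,\sum_i\tau_i(r(a_i))\\
+\lambda\Big[\mathcal L(r,v)+\sum_{i:\,r(a_i)=0}
\tau_i\big(-\tfrac12\nabla r(a_i)\cdot H_i^{-1}\nabla r(a_i)\big)\Big]+o(\lambda).
\end{multline}
\end{theorem}

\begin{proof}
By Step 2 above, the length of $\Gamma_g\cap U_\delta(a_i)$ is $O(\delta)$, uniformly on $\mathcal U$. Elsewhere, $\Gamma_g$ consists of graphs depending continuously on $g$. Since $y$ and $q$ are controlled in $C^3$, it follows that $J$ is continuous and $Q$ is norm continuous on $\mathcal U$.

Put $R=J-\sum_iT_i$. Where all $\nu_i\neq0$, Proposition \ref{reg} gives
\[
R'=Q-E-\sum_i\Big(\sqrt{(\nu_i)_+}\,(c_i^+)'+\sqrt{(\nu_i)_-}\,(c_i^-)'\Big).
\]
By Proposition \ref{ren}, the right side is defined and norm continuous on all of $\mathcal U$. Call it $\mathcal M$.

Take a segment $(g_s,u_s)=(g+sr,u+sv)$, $0\le s\le1$, in $\mathcal U$. For a small constant $c$ we have $\nu_i(g_s+c)=\nu_i(g_s)+c$. By Sard's theorem, for almost every $c$ these $C^1$ functions of $s$ have finitely many zeros. As $R$ is continuous, for such $c$
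\[
R(g_1+c,u_1)-R(g_0+c,u_0)=\int_0^1\mathcal M(g_s+c,u_s)(r,v)\,ds .
\]
Letting $c\to0$ gives the same identity for $c=0$. Hence $R\in C^1(\mathcal U)$, $R'=\mathcal M$ and $R'(\bar g,\bar u)=\mathcal L$.

Finally, $\nu_i'(g)r=r(a_i)$ and $a_i'(g)r=-H_i^{-1}\nabla r(a_i)$. Thus
\[
\nu_i(\bar g+\lambda r)=\lambda r(a_i)-\tfrac12\lambda^2\,\nabla r(a_i)\cdot H_i^{-1}\nabla r(a_i)+o(\lambda^2).
\]
The coefficients $c_i^\pm$ change by $O(\lambda)$. Substitution in \eqref{normal} gives \eqref{exp}.
\end{proof}

For nonnegative $j$, we can now say exactly when the conclusion of Theorem \ref{old} survives.

\begin{corollary}
Assume \eqref{hyp} and $j\ge0$. At $(\bar g,\bar u)$ the following are equivalent:
\begin{itemize}
\item[i)] $J$ has a finite one-sided derivative in every direction;
\item[ii)] $J$ is Fr\'echet differentiable;
\item[iii)] $j(a,\Delta y(a))=0$, $y(a)=0$ and $\nabla y(a)=0$ for all $a\in Z_{\bar g}$.
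\end{itemize}
If iii) fails at a saddle of $\bar g$, then $J$ decreases like $\sqrt\lambda$ in some direction, so $(\bar g,\bar u)$ is not a local minimizer in $\mathcal F^4\times L^p(D)$.
\end{corollary}

\begin{proof}
Under iii), all $c_i^\pm$ vanish at $(\bar g,\bar u)$. Then $T_i=O(\|(g-\bar g,u-\bar u)\|^{3/2})$, which gives ii), and ii) implies i). Suppose now that iii) fails at $a$, that is, $b(a)+|\nabla y(a)|^2>0$.

If $\det H>0$, one of the two weights $w=(\mp2e_\theta\cdot H^{-1}e_\theta)_+^{1/2}$ is the support function of an ellipse, so $w+w''>0$. By \eqref{AB}, its coefficient equals $\int F(a,e_\theta)(w+w'')d\theta$, which is positive.

If $\det H<0$, take an eigenbasis of $H$ in which $\nabla y(a)=(y_1,y_2)$ with $|y_1|\le|y_2|$. One weight is $w=(\mu_1\cos^2\theta-\mu_2\sin^2\theta)_+^{1/2}$ with $\mu_1,\mu_2>0$. It is a nondecreasing function of $\cos2\theta$, so $\int w\cos2\theta\,d\theta\ge0$ and $\int w\sin2\theta\,d\theta=0$. Since
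\[
A(a,e_\theta)=b(a)+\frac{y_1^2+y_2^2}{2\epsilon}
+\frac{3(y_2^2-y_1^2)}{2\epsilon}\cos2\theta-\frac{3y_1y_2}{\epsilon}\sin2\theta,
\]
its coefficient $-\int Aw\,d\theta$ is negative.

In both cases, take $v=0$ and $r=\pm1$ near $a$, with the sign of the chosen weight, and let $r$ vanish near the other singular points. The $\sqrt\lambda$ term in \eqref{exp} is then the coefficient just found, so i) fails.
\end{proof}

\begin{remark}
Theorem \ref{main} applies at every point of a generic search line; compare the transversality results in \cite[Section 5]{PS}. Let $g_\lambda=g+\lambda r\in\mathcal F^4$ for $0\le\lambda\le1$. The map
\[
(x,\lambda)\mapsto\big(\nabla g_\lambda(x),\ g_\lambda(x)-x\cdot\nabla g_\lambda(x)\big)
\]
has Jacobian determinant $r\det\nabla^2g_\lambda$. By Sard's theorem, for almost every small affine function $\ell$ there are only finitely many pairs $(x,\lambda)$ with $x\in Z_{g_\lambda-\ell}$. At each of them the Hessian is invertible and $r(x)\ne0$. By \eqref{normal}, the cost is absolutely continuous along such a line. Its increment is thus the integral of \eqref{der}, across all changes of topology.
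\end{remark}

\begin{remark}
The condition $p>2$ cannot be replaced by $p=2$. Let $Z_{\bar g}=\{0\}$ and $\bar g=x_1x_2$ near $0$. Take $r=1$, $\bar u=v=0$ and $j(x,s)=s$. The function
\[
w=\frac{x_1x_2}{|x|\log(1/|x|)}
\]
belongs to $H^2$ near $0$. Choose $y\in H^4(D)\cap H^2_0(D)$ with $\Delta y=w$ near $0$, $y(0)=0$ and $\nabla y(0)=0$, and put $f=\Delta^2y\in L^2(D)$. Then $c^\pm=0$. For a cutoff $\chi$ near $0$,
\[
\frac1\lambda\int_{\Gamma_{\bar g+\lambda}}\chi w\,d\sigma
=-\int_{\Gamma_{\bar g+\lambda}}\frac{\chi\,d\sigma}{|x|\log(1/|x|)}\longrightarrow-\infty .
\]
The rest of the cost is Lipschitz in $\lambda$ by \eqref{der}, because the penalty terms contribute $O(|x|^2)$ to $A$ and $O(|x|)$ to $B$. So \eqref{exp} fails.
\end{remark}

\section{Degenerate singular points}

We now impose no condition on the Hessian. Let $j\in C^1(\mathbb R^3)$, $f,u,v\in L^2(D)$, $g\in\mathcal F^2$ and $r\in C^2(\overline D)$. Assume that
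\begin{equation}\label{an}
Z_g\text{ is finite},\quad g,r\text{ are real analytic near }Z_g,\quad r\neq0\text{ on }Z_g .
\end{equation}
We use the following standard facts \cite{BM,DM}. Near a zero of an analytic function $h$, one has $|\nabla h|\ge c|h|^\vartheta$ with $c>0$ and $\vartheta<1$. In a globally subanalytic family of sets, the number of isolated points is bounded. A globally subanalytic function of $\lambda>0$ either vanishes near $0$ or is equivalent to $c\lambda^\rho$ with $c\ne0$ and $\rho\in\mathbb Q$.

Put $g_\lambda=g+\lambda r$. On $\Gamma_{g_\lambda}$, let $n$ and $\kappa$ refer to $g_\lambda$, and let $V=-r/|\nabla g_\lambda|$ be the normal speed. In a small closed disc around $a\in Z_g$, this curve is $\gamma_\lambda=\{h=\lambda\}$, where $h=-g/r$. There $|V|=1/|\nabla h|$. By the first fact, $a$ is the only critical point of $h$ in the disc. Hence $Z_{g_\lambda}=\emptyset$ for small $\lambda>0$.

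If $h\le0$ near $a$, then $\gamma_0=\{a\}$ and $\gamma_\lambda$ is empty for $\lambda>0$, so $a$ plays no role. Let $Z^+$ be the set of the remaining singular points. For $a\in Z^+$ we have $\operatorname{dist}(a,\gamma_\lambda)\to0$, so $\max_{\gamma_\lambda}|V|\to\infty$. By the first and third facts,
\[
\max_{\gamma_\lambda}|V|\sim c\,\lambda^{\alpha_a-1},\qquad \alpha_a\in\mathbb Q\cap(0,1).
\]
We sum over the points with a given normal:
\[
P_\lambda(\theta)=\sum_{x\in\gamma_\lambda,\ n(x)=e_\theta,\ \kappa(x)\ne0}V(x)\sgn\kappa(x),
\qquad
W_a(\theta)=\frac1{\alpha_a}\lim_{\lambda\downarrow0}\lambda^{1-\alpha_a}P_\lambda(\theta).
\]
The number of terms is at most some $N$, independent of $\lambda$ and $\theta$. Thus $\lambda^{1-\alpha_a}P_\lambda(\theta)$ is uniformly bounded and subanalytic, and the limit exists. Computing curvature near a singularity through such polar points is an idea of Langevin \cite{Lg}.

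\begin{theorem}\label{deg}
Under \eqref{an}, as $\lambda\downarrow0$,
\begin{multline*}
J(g+\lambda r,u+\lambda v)=J(g,u)\\
+\sum_{a\in Z^+}\lambda^{\alpha_a}\Big(\int_0^{2\pi}A(a,e_\theta)W_a(\theta)\,d\theta+o(1)\Big)+O(\lambda).
\end{multline*}
\end{theorem}

\begin{proof}
After enlarging $N$, each horizontal or vertical line meets $\gamma_\lambda$ transversally in at most $N$ points, for $\lambda\ge0$. Since $d\sigma\le|dx_1|+|dx_2|$, we get, uniformly in $\lambda$,
\begin{equation}\label{tr}
\operatorname{length}(\gamma_\lambda\cap U_\delta(a))\le4N\delta,\qquad
\|\varphi\|_{L^2(\gamma_\lambda)}\le C\|\varphi\|_{H^1(D)} .
\end{equation}
For the second bound, estimate $\sup|\varphi|$ on each line by its one-dimensional $H^1$ norm. The first bound shows that the cost is continuous at $\lambda=0$. By \eqref{der}, its derivative for $\lambda>0$ is
\[
\sum_{a\in Z^+}\int_{\gamma_\lambda}(\kappa A_\lambda+B_\lambda)V\,d\sigma+O(1),
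\]
where $A_\lambda$ and $B_\lambda$ are built from the perturbed state $y_\lambda$.

Fix $a\in Z^+$ and write $\alpha=\alpha_a$. Outside $U_\delta(a)$ we have $|V|\le C_\delta$. Since $|B_\lambda|\le C(1+|\nabla\Delta y_\lambda|)$, the bounds \eqref{tr} give
\[
\Big|\int_{\gamma_\lambda}B_\lambda V\,d\sigma\Big|\le C\|V\|_{L^2(\gamma_\lambda)}
\le C\delta^{1/2}\lambda^{\alpha-1}+C_\delta .
\]
As $\delta$ is arbitrary, this is $o(\lambda^{\alpha-1})$.

The area formula for the map $n$ gives $\int_{\gamma_\lambda}|\kappa|d\sigma\le2\pi N$. Also $A_\lambda\to A$ uniformly, and $A$ is continuous. The same splitting therefore lets us replace $A_\lambda(x,n)$ by $A(a,n)$, with error $o(\lambda^{\alpha-1})$. By the area formula and dominated convergence,
\begin{align*}
\int_{\gamma_\lambda}\kappa A(a,n)V\,d\sigma&=\int_0^{2\pi}A(a,e_\theta)P_\lambda(\theta)\,d\theta\\
&=\alpha\lambda^{\alpha-1}\Big(\int_0^{2\pi}A(a,e_\theta)W_a(\theta)\,d\theta+o(1)\Big).
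\end{align*}
Integration in $\lambda$ completes the proof.
\end{proof}

\begin{remark}
Take $a=0$ and $r=1$. For a hole opened by $g=-|x|^{2m}$, we get $\alpha=1/(2m)$ and $W=1$. For the cusp $g=x_2^2-x_1^3$, we get $\alpha=1/3$ and $W=\min(\cos\theta,0)$. The coefficient can vanish, as for $g=x_1^4-x_2^2$. In that case Theorem \ref{deg} only says that the increment is $o(\lambda^\alpha)$.
\end{remark}

\section{The original cost and the critical angle}

We return to \eqref{orig}, with $j(x,s)=s^2/2$ as in the numerical tests of \cite{MT}. Points have positive $H^2$ capacity in the plane, so the true state is in general discontinuous when a hole is opened. We therefore consider merging and splitting. Assume
\[
f,g,r\in C^\infty(\overline D),\quad g|_{\partial D}>0,\quad Z_g=\{0\},\quad \det H<0,\quad r(0)>0,
\]
where $H=\nabla^2g(0)$. Let $\Omega_\lambda$, $\Gamma_\lambda$, $n$, $\kappa$ and $V$ correspond to $g_\lambda=g+\lambda r$. In this section $y_\lambda\in H^2_0(\Omega_\lambda)$ solves $\Delta^2y_\lambda=f$, and
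\[
J_0(\lambda)=\frac12\int_{\Gamma_\lambda}|\Delta y_\lambda|^2d\sigma .
\]
The Morse lemma gives smooth coordinates near $0$ in which $-g/r=\xi_1\xi_2$. There $\Omega_\lambda=\{\xi_1\xi_2>\lambda\}$. So $\Omega_0$ has two opposite corners at $0$, with a common opening $\omega\in(0,\pi)$. They are rounded off for $\lambda>0$ and joined by a neck for $\lambda<0$. Put
\[
\omega_*=2\arccos\tfrac14 .
\]

In a sector of opening $\omega$, the homogeneous Dirichlet problem for $\Delta^2$ has a nonzero solution $|x|^{1+z}\phi(\theta)$ exactly when
\begin{equation}\label{char}
\sin^2(z\omega)=z^2\sin^2\omega,\qquad z\ne0,\pm1 .
\end{equation}
There are no such roots on the imaginary axis. Let $\Lambda$ be the least positive real part of a root. We use two consequences of Kondrat'ev's theory \cite{Ko,BR,KMR}, at a corner of opening $\omega$ with smooth curved sides.

\begin{itemize}
\item[(K1)] Let $w$ be biharmonic near the vertex, with zero Dirichlet data on the open sides. If $w=O(|x|^\beta)$ for one $\beta\in(1-\Lambda,1+\Lambda)$, then $\nabla^kw=O(|x|^{\beta'-k})$ for all $\beta'$ in this interval and all $k$.
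\item[(K2)] Suppose that $\Lambda<2$ is a simple root, and the only root with that real part. Then, for $f\in L^2$, the coefficient $\ell(f)$ of $|x|^{1+\Lambda}\phi(\theta)$ in the expansion of $y_0$ at the corner is a continuous linear functional of $f$. For smooth $f$, on the sides of the corner,
\[
\Delta y_0=\big(\ell(f)\,\phi''(\pm\omega/2)+o(1)\big)|x|^{\Lambda-1}.
\]
Here $\theta$ is measured from the bisector.
\end{itemize}

\begin{proposition}\label{roots}
We have $\Lambda>1$, and $\Lambda>3/2$ if and only if $\omega<\omega_*$. If $\omega\ge\omega_*$, then (K2) applies, $\phi''(\pm\omega/2)\ne0$, and $\ell$ does not vanish identically on $C^\infty(\overline D)$.
\end{proposition}

\begin{proof}
Put $m=\sin\omega/\omega$, which decreases with $\omega$. Consider a root with $z\omega=s+it$ and $0<s\le3\omega/2$. Then
\[
\sin s\cosh t=\pm ms,\qquad \cos s\sinh t=\pm mt,
\]
with the same sign. Suppose $t\ne0$. Then $|\cos s|<m$ and $\tan s/s=\tanh t/t\in(0,1)$. The latter forces $\pi<s<3\pi/2$, so $\omega>2\pi/3$ and $m<1/2$. It also gives $|\cos s|>(1+s^2)^{-1/2}>1/5$. Hence $m>1/5$, so $\omega<5\pi/6$ and $s<5\pi/4$. But then $|\cos s|>1/2>m$, a contradiction.

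So $t=0$. For $s\le\pi$, the monotonicity of $\sin s/s$ leaves only the excluded value $z=1$. Thus $\Lambda>1$, and $\Lambda>3/2$ if $\omega\le2\pi/3$. For larger $\omega$ we must find the zeros of $\psi(s)=\sin s+ms$ in $(\pi,3\omega/2]$. There $\psi$ is strictly convex, $\psi(\pi)>0$, and
\[
\psi(3\omega/2)=\sin\tfrac\omega2\,\big(4\cos\tfrac\omega2-1\big)\big(\cos\tfrac\omega2+1\big).
\]
If $\omega>\omega_*$, this value is negative, so there is exactly one zero and it is simple. If $\omega\le\omega_*$, then $s<4\pi/3$ and $\psi'=\cos s+m<0$. In that case there is no zero for $\omega<\omega_*$, and a simple zero at the endpoint for $\omega=\omega_*$.

Let $\omega\ge\omega_*$. The eigenfunction is
\[
\phi(\theta)=\frac{\cos((\Lambda+1)\theta)}{\cos((\Lambda+1)\omega/2)}
-\frac{\cos((\Lambda-1)\theta)}{\cos((\Lambda-1)\omega/2)} .
\]
The arguments in the denominators lie in $(\pi/2,5\pi/4)$ and $(0,\pi/4)$, so $\phi$ is well defined. We get $\phi''(\pm\omega/2)=-4\Lambda$.

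Transport $|x|^{1+\Lambda}\phi$ to the corner by a diffeomorphism tangent to the identity, and cut it off. The resulting $w\in H^2_0(\Omega_0)$ satisfies $\Delta^2w=O(|x|^{\Lambda-2})$. Hence $\Delta^2w\in L^2$ and $\ell(\Delta^2w)=1$. Smooth loads are dense in $L^2$, which proves the last assertion.
\end{proof}

Next we need estimates that are uniform in $\lambda$. Put
\[
d(x)=(|x|^2+|\lambda|)^{1/2},\qquad
\|w\|_{k,\beta}=\sum_{i\le k}\sup d^{\,i-\beta}|\nabla^iw| ,
\]
with tangential derivatives for functions on $\Gamma_\lambda$. Bounds of the following type belong to the theory of singularly perturbed domains \cite{MNP}. We prove the one we need by the usual rescaling argument.

\begin{proposition}\label{unif}
Let $|\beta-1|<\Lambda$.
\begin{itemize}
\item[i)] A solution of the homogeneous Dirichlet problem for $\Delta^2$ in $\Omega_0$ that is smooth on $\overline{\Omega}_0\setminus\{0\}$ and is $O(|x|^\beta)$ vanishes.
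\item[ii)] For small $\lambda\ne0$, $k\ge4$, and $w\in C^\infty(\overline\Omega_\lambda)$ with $w|_{\Gamma_\lambda}=0$,
\begin{equation}\label{est}
\|w\|_{k,\beta}\le C_k\big(\|\Delta^2w\|_{k,\beta-4}+\|\partial_nw\|_{k,\beta-1}\big),
\end{equation}
with $C_k$ independent of $\lambda$.
\end{itemize}
\end{proposition}

\begin{proof}
Together with i), we prove uniqueness in the model domains
\[
G_\mu=\{\tfrac12x\cdot Hx+\mu r(0)<0\},\qquad \mu\in[-1,1],
\]
under the bound $|w|\le C(|x|^2+|\mu|)^{\beta/2}$. At a vertex, (K1) lets us replace $\beta$ by some $\beta'>1$. At infinity we use the Kelvin transform $|x|^2w(x/|x|^2)$. It preserves the homogeneous problem and changes $\beta$ into $2-\beta$. It maps $G_\mu$ to $\{\frac12x\cdot Hx+\mu r(0)|x|^4<0\}$, which again has two corners of opening $\omega$ at $0$. So (K1) lets us take some $\beta'<1$ at infinity.

Now integrate $w\Delta^2w=0$ by parts. The terms on a circle of radius $\rho$ are $O(\rho^{2\beta'-2})$ and disappear in the limit. Hence $\Delta w=0$. Since the Cauchy data vanish, $w=0$.

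For ii), note that around each point $x$ the domains $\Omega_\lambda$ are uniformly smooth on the scale $d(x)$. The local Schauder estimates of \cite{ADN}, rescaled, give \eqref{est} with $\|w\|_{0,\beta}$ added on the right. Suppose this term cannot be dropped for $k=4$. Then there are $\lambda_m\to0$ and $w_m$ with $\|w_m\|_{0,\beta}=1$, attained at some $x_m$, whose data tend to zero in the norms of \eqref{est}. We pass to subsequences, using the Schauder estimates for compactness up to the smooth part of the boundary.

If $\rho_m=d(x_m)$ stays away from $0$, the limit of $w_m$ is nonzero and contradicts i). Otherwise $\rho_m\to0$ and $\lambda_m/\rho_m^2\to\mu\in[-1,1]$. Then
\[
\rho_m^{-2}g_{\lambda_m}(\rho_mx)\to\tfrac12x\cdot Hx+\mu r(0)
\]
locally smoothly. The functions $\rho_m^{-\beta}w_m(\rho_mx)$ converge to a homogeneous solution $w$ in $G_\mu$ with $|w|\le(|x|^2+|\mu|)^{\beta/2}$. We have $|w|=1$ at the limit $x_*$ of $x_m/\rho_m$. This point is not a vertex, since $|x_*|^2+|\mu|=1$. This contradicts uniqueness in $G_\mu$. So $\|w\|_{0,\beta}$ is bounded by the data, and \eqref{est} follows for every $k\geq4$.
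\end{proof}

\begin{theorem}\label{angle}
\begin{itemize}
\item[i)] If $\omega<\omega_*$, then $J_0$ is of class $C^1$ near $\lambda=0$, for every smooth load $f$. Its derivative, also at $\lambda=0$, is the absolutely convergent integral
\begin{equation}\label{J0}
J_0'(\lambda)=\int_{\Gamma_\lambda}\Big[\Delta y_\lambda\,\Delta\dot y_\lambda
+V\Big(\Delta y_\lambda\,\partial_n\Delta y_\lambda+\frac\kappa2|\Delta y_\lambda|^2\Big)\Big]d\sigma ,
\end{equation}
where $\dot y_\lambda$ is the unique bounded solution of
\begin{equation}\label{dot}
\Delta^2\dot y_\lambda=0\ \text{ in }\Omega_\lambda,\qquad
\dot y_\lambda=0,\quad\partial_n\dot y_\lambda=-V\Delta y_\lambda\ \text{ on }\Gamma_\lambda\setminus\{0\}.
\end{equation}
\item[ii)] If $\omega\ge\omega_*$, then for every smooth $f$ outside the closed hyperplane $\{\ell(f)=0\}$,
\[
\lim_{\lambda\downarrow0}\frac{J_0(\lambda)-J_0(0)}\lambda=-\infty .
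\]
\end{itemize}
\end{theorem}

\begin{proof}
Fix $2<\beta<\min(3,1+\Lambda)$. Since $\Lambda>1$, Proposition \ref{unif} applies to both $\beta$ and $\beta-2$. It gives first $\|y_\lambda\|_{k,\beta}\le C_k$ for small $\lambda\ne0$.

For $\lambda\ne0$ the domain and the state depend smoothly on $\lambda$. On $\Gamma_\lambda$ we have $\nabla^2y_\lambda=\Delta y_\lambda\,n\otimes n$. Differentiating the boundary conditions then shows that $\partial_\lambda y_\lambda$ solves \eqref{dot}, and the transport formula gives \eqref{J0}. On $\Gamma_\lambda$, the quantity $|\nabla g_\lambda|$ is comparable to $d$. So $\|V\|_{k,-1}\le C_k$ and $|\kappa|\le C/d$. A second use of \eqref{est} yields
\begin{equation}\label{bounds}
|\nabla^ky_\lambda|\le C_kd^{\,\beta-k},\qquad
|\nabla^k\dot y_\lambda|\le C_kd^{\,\beta-2-k}.
\end{equation}

Let $\lambda\to0$ from either side. Away from $0$, these bounds give compactness with all derivatives, up to the boundary. Any limit of $y_\lambda$ belongs to $H^2_0(\Omega_0)$, as a cutoff at the vertex shows, and so equals $y_0$. Any limit of $\dot y_\lambda$ is a bounded solution of \eqref{dot} with $\lambda=0$. It is unique by Proposition \ref{unif} i), with exponent $0$. The length of $\Gamma_\lambda\cap U_\delta$ is $O(\delta)$, so $J_0$ is continuous at $0$.

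\emph{Proof of i).} By Proposition \ref{roots}, we may take $\beta>5/2$. By \eqref{bounds}, the integrand in \eqref{J0} is $O(d^{2\beta-6})$. Thus $U_\delta$ contributes $O(\delta^{2\beta-5})$, uniformly in $\lambda$. Hence $J_0'(\lambda)$ tends, from both sides, to the integral \eqref{J0} with $\lambda=0$. This proves i).

\emph{Proof of ii).} Let $\lambda>0$. We use a Rellich identity, with a field whose normal component equals $1$ on both sides of each corner. Put $N_i=-\nabla\xi_i/|\nabla\xi_i|$, and let $X_0$ be the smooth field near $0$ with $X_0\cdot N_1=X_0\cdot N_2=1$. Let $\chi\ge0$ be a cutoff supported in the chart and equal to $1$ near $0$. Set
\[
X=\chi\,\sgn(\xi_1)\,X_0 .
\]
In the chart, $\xi_1\ne0$ on $\overline\Omega_\lambda$. So $X$ is smooth on $\overline\Omega_\lambda$, with bounds independent of $\lambda$.

Put $t_1=|\xi_2||\nabla\xi_1|$ and $t_2=|\xi_1||\nabla\xi_2|$. On $\Gamma_\lambda$, the normal is a positive multiple of $\sgn(\xi_1)(t_1N_1+t_2N_2)$. Moreover,
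\[
|t_1N_1+t_2N_2|^2=(t_1+t_2)^2-2t_1t_2(1-N_1\cdot N_2).
\]
Here $1-N_1\cdot N_2\ge c$, $t_1t_2\ge c\lambda$ and $t_1+t_2\le C|x|$. Therefore, with a new constant $c>0$,
\begin{equation}\label{sign}
X\cdot n=\chi\,\frac{t_1+t_2}{|t_1N_1+t_2N_2|}\ge\chi\Big(1+\frac{c\lambda}{|x|^2}\Big).
\end{equation}
The same formula shows that $X\cdot n-\chi\to0$ away from $0$, as $\lambda\downarrow0$. Consequently
\[
\tilde J(\lambda)=\frac12\int_{\Gamma_\lambda}|\Delta y_\lambda|^2(1-\chi+X\cdot n)\,d\sigma
\]
tends to $J_0(0)$.

We claim that $\tilde J'$ is bounded for small $\lambda>0$. For the part containing $1-\chi$, this follows at once from \eqref{bounds}. For the other part, write $y=y_\lambda$, multiply $\Delta^2y=f$ by $X\cdot\nabla y$ and integrate by parts:
\begin{multline*}
\frac12\int_{\Gamma_\lambda}|\Delta y|^2X\cdot n\,d\sigma
=\int_{\Omega_\lambda}\Big[\Delta y\,\big(\Delta X\cdot\nabla y+2\nabla X:\nabla^2y\big)\\
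-\tfrac12|\Delta y|^2\dv X-f\,X\cdot\nabla y\Big]dx .
\end{multline*}
By \eqref{bounds}, the $\lambda$-derivative of the right side is bounded by
\[
C\int_{\Omega_\lambda}d^{\,2\beta-6}dx+C\int_{\Gamma_\lambda}d^{\,2\beta-5}d\sigma ,
\]
which is uniformly bounded because $\beta>2$. This proves the claim.

Together with \eqref{sign}, the claim gives
\[
\frac{J_0(\lambda)-J_0(0)}\lambda\le C-\frac c2\int_{\Gamma_\lambda}\chi\,\frac{|\Delta y_\lambda|^2}{|x|^2}\,d\sigma .
\]
By the convergence away from $0$, the lower limit of the last integral is at least $\int_{\Gamma_0}\chi|\Delta y_0|^2|x|^{-2}d\sigma$. Let $\ell(f)\ne0$. By (K2) and Proposition \ref{roots}, this integrand is comparable to $|x|^{2\Lambda-4}$ near the vertex, on the sides of the corner. Since $\Lambda\le3/2$, the integral is infinite.
\end{proof}

\end{document}
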